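# Approximating the *K*th Best Schedule on Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that all schedules of $n$ jobs on $m$ unrelated parallel machines are listed in order of makespan. How long is the $K$th one? The rank $K$ is given in binary and may be exponentially large.

Our main result is a deterministic polynomial algorithm that computes this makespan to within a factor of 6, for every $K$. It returns a value, not a list of schedules. At its core is a procedure that, given a deadline $d$, finds an integer that is at least the number of schedules meeting $d$ and at most the number meeting $6d$. Its analysis rests on a new rounding theorem. A fractional schedule can be rounded at random, with exact marginals and makespan at most $6d$, while losing no more entropy than any such rounding that meets $d$ would have to lose.

No polynomial algorithm achieves a factor less than 2 unless $P=P^{\#P}$, even if all processing times are 1 or $\infty$. For that case we attain the factor 2.

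## 1. INTRODUCTION

An approximation algorithm locates the best of exponentially many solutions and says nothing about the others. It does not tell us whether a deadline is met by one schedule or by a billion, or how late the deadline must be before a millionth of all schedules meet it. Such questions are usually passed on to approximate counting, which keeps the constraints exact and allows an error in the count. This is of no help when it is already *NP*-hard to tell whether the count is zero. We take the opposite course for a classical scheduling problem: the count is kept exact, and an error is allowed only in the makespan.

Linear programming is the natural tool. Lenstra, Shmoys, and Tardos [1990] showed that a *vertex* of a simple relaxation can be rounded to one good schedule. We show that the point of *maximum entropy* of the same relaxation reveals how many good schedules there are.

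The problem is as follows. Job $j$ requires time $p_{ij}$ on machine $i$, where $p_{ij}$ is a positive integer or $\infty$. A *schedule* $\sigma$ assigns each job $j$ to a machine $\sigma(j)$ on which its time is finite. The *load* $L_i$ of machine $i$ is the total time of its jobs, and the *makespan* is the largest load. It costs nothing to allow positive integer weights $w_{ij}$ and to count $\sigma$ with multiplicity $w(\sigma)=\prod_j w_{\sigma(j)j}$. Let $Z(d)$ be the total weight of the schedules with makespan at most $d$, and let $W$ be the total weight of all schedules. For $1\le K\le W$, define

$$T_K=\min\{d: Z(d)\ge K\}.$$

With unit weights, $T_K$ is the makespan of the $K$th best schedule. With general weights, it is an arbitrary quantile, however extreme, of the makespan obtained when the jobs choose their machines independently at random. A *$\rho$-approximation algorithm* returns a number $T$ with $T_K\le T\le\rho T_K$. We give a polynomial 6-approximation algorithm, and we prove that 2 is the best polynomial guarantee for unit jobs, that is, for $p_{ij}\in\{1,\infty\}$, unless $P=P^{\#P}$. All our algorithms are deterministic.

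The case $K=1$ is the minimum makespan problem. Lenstra, Shmoys, and Tardos achieved the factor 2, and Shmoys and Tardos [1993] extended their result to assignment costs. Azar, Panigrahi, and Vardi [2026] ruled out every smaller constant under the Almost-Exponential Time Hypothesis. Methods that produce several solutions, such as the ranking procedure of Lawler [1972] and the diverse schedules of Bruchhold et al. [2026], take time at least proportional to their number. For exponential ranks, Haase and Kiefer [2016] proved that the $K$th largest subset problem is *PP*-complete. We know of no earlier constant guarantee for $T_K$ when both $m$ and $K$ are unrestricted.

Approximate counting applies to special cases. Dyer [2003] handled a fixed number of knapsack constraints. For unit jobs, $Z(1)$ includes the permanent, for which Jerrum, Sinclair, and Vigoda [2004] gave a randomized approximation scheme. The randomized schemes for common bases of two matroids [OpenAI 2026; Chen and Liu 2026] cover larger deadlines. Deterministically, Dong and Jain [2026] approximate the permanent to within $(1+\epsilon)^n$. These results do not apply to arbitrary processing times on arbitrarily many machines, and all of them leave an error in the count.

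We borrow several ideas. Maximum entropy was used to estimate numbers of lattice points by Barvinok and Hartigan [2010], and to round matchings by Asadpour and Saberi [2010]. We use the slots of Shmoys and Tardos [1993] and the inductive method of Gurvits [2008] for bounding permanents. Combining these two directly loses a factor of up to $e^n$ in the count. The difficulty is to remove this loss altogether, including the part due to the many machines that are only rarely overloaded. In Section 5 we also use a coupling of Chen and Gu [2023].

## 2. AN ENTROPIC ROUNDING THEOREM

Let $LP(d)$ be the polytope of all $x\ge 0$ with $x_{ij}=0$ whenever $p_{ij}>d$, and

$$\sum_i x_{ij}=1\quad\text{for all } j,\qquad \sum_{j:\,p_{ij}\le d}p_{ij}x_{ij}\le d\quad\text{for all } i.$$

For $x\in LP(d)$, let $P_x$ be the distribution in which each job $j$ independently chooses machine $i$ with probability $x_{ij}$. We write $H$ for entropy, with natural logarithms, so that $P_x$ has entropy $H(x)=-\sum x_{ij}\ln x_{ij}$. Put

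$$B(x)=-\sum_i \ln P_x(L_i\le d).$$

This is finite, since each load has mean at most $d$. The assignment indicators are negatively associated under $P_x$ [Joag-Dev and Proschan 1983], and the events $L_i\le d$ are decreasing in disjoint sets of indicators. Hence

$$P_x(\text{makespan}\le d)\le e^{-B(x)}. \tag{1}$$

If a random schedule $\tau$ has marginals $x$, then $H(x)-H(\tau)$ is its relative entropy with respect to $P_x$. By (1), this loss is at least $B(x)$ if $\tau$ always meets the deadline $d$. A later deadline allows us to lose less.

**THEOREM 1 (ROUNDING THEOREM).** *For every $x\in LP(d)$ there is a random schedule $\tau$ such that*

(a) *the makespan of $\tau$ is always at most $6d$;*

(b) *$\Pr(\tau(j)=i)=x_{ij}$ for all $i,j$;*

(c) *$H(\tau)\ge H(x)-0.98\,B(x)$.*

The proof uses two lemmas. The first is a form of the matching bounds of Schrijver [1998] and Gurvits [2008]; see also Lelarge [2017]. We include a proof of the version that we need. A *matching* $\pi$ sends each job either to a slot or to the symbol 0, and uses each slot at most once.

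**LEMMA 1.** *Let $y_{js}\ge0$, where $s$ ranges over the slots and 0. Suppose that $\sum_s y_{js}=1$ for each job $j$ and that $\ell_s=\sum_j y_{js}\le1$ for each slot $s$. Then there is a random matching $\pi$ with $\Pr(\pi(j)=s)=y_{js}$ and*

$$H(\pi)\ge\sum_j H(\pi(j))-\sum_{s\ne0}\ell_s^2 .$$

*Proof.* Discard the pairs with $y_{js}=0$ and the slots with $\ell_s=0$. For positive weights $a_{js}$, let $M(a)=\sum_\pi\prod_j a_{j\pi(j)}$. By Lagrangian duality, the largest entropy of a random matching with marginals $y$ is the infimum over $a$ of $\ln M(a)-\sum y_{js}\ln a_{js}$. It therefore suffices to prove

$$\ln M(a)\ge\sum_{j,s} y_{js}\ln(a_{js}/y_{js})-\sum_{s\neq0}\ell_s^2. \tag{2}$$

Let $Q(z)=\prod_j(a_{j0}+\sum_{s\ne0}a_{js}z_s)$, and define $\operatorname{cap}Q=\inf_{z>0}Q(z)/\prod_s z_s^{\ell_s}$. By the weighted arithmetic-geometric mean inequality, $\ln\operatorname{cap}Q\ge\sum y_{js}\ln(a_{js}/y_{js})$. We obtain $M(a)$ from $Q$ by applying, for each slot in turn, the operation

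$$Q\mapsto(Q+\partial Q/\partial z_s)|_{z_s=0}.$$

We show that this operation multiplies the capacity, taken over the remaining variables, by at least $e^{-\ell_s^2}$.

The polynomial $Q$ is *stable*: it has no zero with all variables in the open upper half-plane. Both our operation and the substitution of real values take stable polynomials to stable or zero polynomials [Wagner 2011]. Fixing the variables other than $z_s$ at positive values thus gives a real-rooted polynomial $\phi$ with nonnegative coefficients. Write $\ell=\ell_s$.

If $\phi(0)=0$, letting $z\to0$ shows that $\inf\phi(z)/z^\ell\le\phi'(0)$. Otherwise put $\alpha=\phi'(0)/\phi(0)$. Then $\phi(z)\le\phi(0)e^{\alpha z}$, and so $\inf\phi(z)/z^\ell\le\phi(0)(e\alpha/\ell)^\ell$. Since $1+\alpha\ge(\alpha/\ell)^\ell(1-\ell)^{-(1-\ell)}$ and $\ell+(1-\ell)\ln(1-\ell)\le\ell^2$, we have in both cases

$$\phi(0)+\phi'(0)\ge e^{-\ell^2}\inf_{z>0}\phi(z)/z^\ell .$$

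This proves (2). □

The second lemma compares the chance that a job causes a severe overload with the chance that it causes the first overload. Let $h(r)=-r\ln r-(1-r)\ln(1-r)$ and $g(r)=h(r)+r+r^2$.

**LEMMA 2.** *Let $L=\sum_l p_lX_l$, where the $X_l$ are independent 0-1 variables, $0<p_l\le p\le1$, and $EL\le1$. Put*

$$r=\Pr(L+p>4),\qquad b=\Pr(L+p>1\mid L\le1).$$

*Then $g(r)\le0.98\,b$.*

*Proof.* We may assume that $r>0$. We use the size-bias inequality (compare Arratia and Baxendale [2015])

$$E[L;\,L>y]=\sum_l p_l\,EX_l\,\Pr(L-p_lX_l+p_l>y)\le EL\cdot\Pr(L>y-p). \tag{3}$$

Both $b$ and $r$ will be compared with $\gamma=E(L-1+p)^+$. Note that $0<\gamma\le1$.

Let $\beta=\Pr(L>1-p)$, $\eta=\Pr(L>1)$, and $\delta=E(L-1)^+$. Then $\gamma\le p\beta+\delta$ and $EL\le1-p+\gamma$. By (3) with $y=1$,

$$\eta+\delta\le\beta(1-p+p\beta+\delta),$$

which rearranges to $\beta-\eta\ge(1-\beta)(p\beta+\delta)\ge(1-\beta)\gamma$. As $b=(\beta-\eta)/((\beta-\eta)+(1-\beta))$, we get

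$$b\ge\gamma/(1+\gamma).$$

Next let $t_k=\Pr(L>k-p)$, so that $r=t_4$ and $\gamma\ge t_2+t_3+t_4$. Taking $y=4-p$ and $y=3-p$ in (3) gives $t_3\ge3t_4$ and $t_2\ge2t_3$. Hence $\gamma\ge10r$, and in particular $r\le0.1$.

Now add up the terms of $L$ one at a time. When the partial sum first exceeds $2-p$, it is at most 2. For $L$ to exceed $4-p$, the remaining terms, which are independent of the earlier ones, must add up to more than $2-p$. Thus $r\le t_2^2\le\gamma^2$.

It remains to verify that $g(r)(1+1/\gamma)\le0.98$. We have $g(r)\le rA(r)$, where $A(r)=2.1+\ln(1/r)$. On $(0,0.1]$ the function $A(r)$ decreases, while $rA(r)$ and $\sqrt r\,A(r)$ increase. Also $A(0.01)<6.71$, $A(0.04)<5.32$, and $A(0.1)<4.41$.

For $r\le0.01$ we use $\gamma\ge\sqrt r$ and obtain the bound $(r+\sqrt r)A(r)<0.74$. For larger $r$ we use $\gamma\ge10r$ and obtain $rA(r)+0.1A(r)$. This is less than $0.213+0.671$ on $[0.01,0.04]$, and less than $0.441+0.532$ on $[0.04,0.1]$. □

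*Proof of Theorem 1.* Scale so that $d=1$, and ignore the pairs with $x_{ij}=0$. Each machine receives a main area of length 4 and a reserve of length 2.

We first fill the main areas. Draw $\sigma$ from $P_x$. On each machine $i$, order all jobs by nondecreasing $p_{ij}$. Let $L_{ij}$ be the total time of the jobs that precede $j$ in this order and that $\sigma$ puts on $i$. Call $j$ *rejected* if $L_{ij}+p_{ij}>4$ for $i=\sigma(j)$, and let $R_j$ be the indicator of this event. The jobs on a machine that are not rejected take time at most 4. Put

$$r_{ij}=\Pr(L_{ij}+p_{ij}>4),\qquad r_j=\sum_i x_{ij}r_{ij}.$$

Since $L_{ij}$ is independent of $\sigma(j)$, we have $\Pr(R_j=1\mid\sigma(j)=i)=r_{ij}$ and $ER_j=r_j$.

The reserves consist of the slots of Shmoys and Tardos. On machine $i$, arrange the amounts $x_{ij}$ in order of nonincreasing $p_{ij}$ and cut them into consecutive slots of total amount 1, the last of which may be smaller. Let $x_{js}$ be the amount of job $j$ in slot $s$. A job from the first slot takes time at most 1, and a job from a later slot takes no longer than the fractional load of the preceding slot. Any choice of at most one job per slot therefore takes time at most 2.

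Rejected jobs will move to the reserves. To restore the marginals, some other jobs must move as well. Given $\sigma$, define for each slot $s$ of machine $i$

$$y_{js}=\begin{cases}x_{js}&\text{if $j$ is rejected,}\\ r_{ij}x_{js}&\text{otherwise,}\end{cases}$$

and let $y_{j0}=(1-R_j)(1-r_j)$. Draw $\pi$ from Lemma 1. Let $\tau(j)=\sigma(j)$ if $\pi(j)=0$, and otherwise let $\tau(j)$ be the machine that owns slot $\pi(j)$.

A rejected job always receives a slot, so (a) holds. So does (b), since

$$\Pr(\tau(j)=i)=x_{ij}(1-r_{ij})(1-r_j)+x_{ij}\bigl(r_j+(1-r_j)r_{ij}\bigr)=x_{ij}.$$

To prove (c), write $H(\tau)=I(\sigma;\tau)+H(\tau\mid\sigma)$, where $I$ is mutual information. The $\sigma(j)$ are independent, and so

$$I(\sigma;\tau)\ge\sum_j I(\sigma(j);\tau(j)).$$

Given $\sigma$, each $\tau(j)$ is a function of $\pi(j)$. The quantity $\sum_jH(\pi(j))-H(\pi)$ is the relative entropy of $\pi$ with respect to the product of its marginals, and it cannot increase under coordinatewise maps. Lemma 1 therefore gives

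$$H(\tau\mid\sigma)\ge\sum_jH(\tau(j)\mid\sigma)-E\sum_{s\neq0}\ell_s^2 .$$

The conditional law of $\tau(j)$ given $\sigma$ depends only on $\sigma(j)$ and $R_j$. Hence

$$H(\tau(j)\mid\sigma)\ge H(\tau(j)\mid\sigma(j))-H(R_j\mid\sigma(j))=H(\tau(j)\mid\sigma(j))-\sum_i x_{ij}h(r_{ij}).$$

For a slot $s$ of machine $i$, the Cauchy-Schwarz inequality and $\sum_j x_{js}\le1$ give $\ell_s^2\le\sum_jx_{js}(R_j+r_{ij}^2)$. Summing over all slots,

$$E\sum_{s\ne0}\ell_s^2\le\sum_jr_j+\sum_{i,j}x_{ij}r_{ij}^2=\sum_{i,j}x_{ij}(r_{ij}+r_{ij}^2).$$

We add these estimates and use (b) to obtain

$$H(\tau)\ge H(x)-\sum_{i,j}x_{ij}\,g(r_{ij}).$$

Finally, let $b_{ij}=\Pr(L_{ij}+p_{ij}>1\mid L_{ij}\le1)$. Exposing the jobs in the order of machine $i$ shows that $P_x(L_i\le1)=\prod_j(1-x_{ij}b_{ij})$. Thus $B(x)\ge\sum x_{ij}b_{ij}$. By Lemma 2, $g(r_{ij})\le0.98\,b_{ij}$, and (c) follows. □

One consequence is a converse to (1). For $x\in LP(d)$,

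$$P_x(\text{makespan}\le6d)\ge\prod_iP_x(L_i\le d).$$

This has the form of a local lemma, but it places no limit on the number of machines that share jobs with a given machine.

## 3. APPROXIMATION ALGORITHMS

A *$\rho$-relaxed counting procedure* takes an instance and a positive integer $d$ and returns an integer $V$ with $Z(d)\le V\le Z(\rho d)$. This is the counting analogue of the relaxed decision procedures of Lenstra, Shmoys, and Tardos.

**LEMMA 3.** *A polynomial $\rho$-relaxed counting procedure for a class of instances yields a polynomial $\rho$-approximation algorithm for $T_K$ on that class.*

*Proof.* We maintain integers $l<u$ with $l<T_K\le\rho u$. Initially $l=0$ and $u$ is the sum of all finite processing times. While $u>l+1$, call the procedure with $d=\lfloor(l+u)/2\rfloor$. If $V\ge K$, then $T_K\le\rho d$, and we set $u=d$. Otherwise $T_K>d$, and we set $l=d$. At the end $u\le T_K\le\rho u$, and we return $\rho u$. □

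Consider the concave function

$$F(x)=H(x)+\sum_{i,j}x_{ij}\ln w_{ij}.$$

By Jensen's inequality, $e^{F(x)}\le W$. If $LP(d)$ is empty, then $Z(d)=0$ and we may return $V=0$. Otherwise an explicit formula is available.

**THEOREM 2.** *If $x^*$ maximizes $F$ over $LP(d)$, then*

$$Z(d)\ \le\ e^{F(x^*)}\prod_iP_{x^*}(L_i\le d)\ \le\ Z(6d).$$

*Proof.* Let $v\in LP(d)$. The derivative of $F$ at $x^*$ in the direction $v-x^*$ is not positive. It would be $+\infty$ if $v$ had a positive coordinate where $x^*$ vanishes. So this does not happen, and evaluating the derivative gives

$$\sum_{i,j}v_{ij}\ln(w_{ij}/x^*_{ij})\le F(x^*). \tag{4}$$

If $v$ is the incidence vector of a schedule $\sigma$ that meets the deadline, (4) says that $w(\sigma)\le e^{F(x^*)}P_{x^*}(\sigma)$. Therefore

$$Z(d)\le e^{F(x^*)}P_{x^*}(\text{makespan}\le d), \tag{5}$$

and the first inequality follows from (1).

For the second, take any $x\in LP(d)$ and the random schedule $\tau$ of Theorem 1. By Jensen's inequality,

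$$\ln Z(6d)\ge H(\tau)+E\ln w(\tau)\ge F(x)-0.98\,B(x). \tag{6}$$

Now put $x=x^*$. □

We cannot evaluate this formula exactly, but we do not need to. Let $\xi=(20W)^{-2}$. The ellipsoid method [Grötschel, Lovász, and Schrijver 1988] finds a rational $x\in LP(d)$ with $F(x)\ge F(x^*)-\xi$, in time polynomial in the input size and $\log(1/\xi)$. By (4) with $v=x$, the relative entropy of $P_x$ with respect to $P_{x^*}$ is at most $\xi$. By Pinsker's inequality, the two probabilities of any event differ by at most $\sqrt\xi$. From (5) and (1) we get

$$Z(d)\le e^{F(x)-B(x)}+W(e^\xi-1+\sqrt\xi)\le e^{F(x)-B(x)}+0.1. \tag{7}$$

Li and Shi [2014] gave a deterministic algorithm that approximates, to within a factor $1\pm\epsilon$, the probability that a sum of independent nonnegative integer random variables is at most a given bound. For explicitly given distributions, its running time is polynomial in the input size and $1/\epsilon$. Applied to $L_i$ and to $\sum_{j:x_{ij}>0}p_{ij}-L_i$, it approximates both $P_x(L_i\le d)$ and $P_x(L_i>d)$. The smaller of these determines $-\ln P_x(L_i\le d)$ to within a factor $1\pm O(\epsilon)$. With a small fixed $\epsilon$, we thus find a number $B'$ with $0.98\,B(x)\le B'\le B(x)$.

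By (6) and (7),

$$Z(d)-0.1\le e^{F(x)-B'}\le Z(6d).$$

Compute the middle term to within $0.1$, and let $V$ be the nearest integer. Since $Z(d)$ and $Z(6d)$ are integers, $V$ lies between them. Together with Lemma 3, this establishes our main result.

**THEOREM 3.** *For arbitrary processing times and weights, there is a deterministic 6-relaxed counting procedure and a deterministic 6-approximation algorithm for $T_K$. Both run in time polynomial in the input size, with all numbers, including $K$, written in binary.*

## 4. LIMITS TO APPROXIMATION

The optimum $T_1$ can be found in polynomial time if all $p_{ij}\in\{1,\infty\}$ or all $p_{ij}\in\{1,2\}$ [Lenstra, Shmoys, and Tardos 1990]. Neither case remains easy for general ranks.

**THEOREM 4.** *Fix processing times $p<q\le\infty$ and a number $\rho<\min\{2,q/p\}$. Unless $P=P^{\#P}$, there is no polynomial $\rho$-approximation algorithm for $T_K$, even for unit weights and all $p_{ij}\in\{p,q\}$.*

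*Proof.* Let $A=(a_{ij})$ be a square 0-1 matrix. Put $p_{ij}=p$ if $a_{ij}=1$, and $p_{ij}=q$ otherwise. Exactly $\operatorname{per}A$ schedules have makespan $p$, and all others have makespan at least $\min\{2p,q\}$. For $1\le K\le W$, a $\rho$-approximation of $T_K$ therefore decides whether $K\le\operatorname{per}A$. Binary search on $K$ then computes the permanent, which is $\#P$-hard [Valiant 1979]. □

For unit weights and $q\le2p$, this bound is trivially tight. Raising all processing times to $q$ changes $T_K$ by a factor of at most $q/p$. After that, the number of schedules with at most $k$ jobs per machine is $n!$ times the coefficient of $z^n$ in $(\sum_{l\le k}z^l/l!)^m$.

## 5. RESTRICTED PROCESSING TIMES

We finally show that Theorem 4 is also tight for unit jobs.

**THEOREM 5.** *If all $p_{ij}\in\{1,\infty\}$, then for arbitrary weights there is a deterministic polynomial 2-relaxed counting procedure, and hence a deterministic polynomial 2-approximation algorithm for $T_K$.*

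There is no room for a reserve here. Instead we impose the relaxed deadline on one machine at a time. This requires negative dependence in the presence of the constraints already imposed. The next lemma supplies it. Its proof is the recursive coupling of Chen and Gu [2023], stated for orientations.

**LEMMA 4.** *Let a schedule be drawn with probability proportional to its weight, for positive real weights, subject to upper bounds on the numbers of jobs on machines other than $k$. Let $S$ be the set of jobs on machine $k$, and suppose that $0<\Pr(j\in S)<1$. Then the laws of $S\setminus\{j\}$ given $j\in S$ and given $j\notin S$ can be coupled as $(S_1,S_0)$ so that $S_1\subseteq S_0$ and $|S_0\setminus S_1|\le1$.*

*Proof.* Consider a graph with a positive weight for each direction of each edge, and an interval $I_v$ of permitted outdegrees for each vertex $v$. Draw a permitted orientation $O$ with probability proportional to the product of its weights. Draw $O'$ in the same way after replacing one interval $I_v$ by $I_v+1$, and assume that both exist. We claim that they can be coupled so that $O'$ arises from $O$ by reversing a directed trail, possibly empty, that ends at $v$.

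We use induction on the number of edges. If $v$ is isolated, the two laws coincide. Otherwise, they arise from one law by conditioning the outdegree of $v$ to lie in $I_v$ and in $I_v+1$. So the expected outdegree of $v$ is at least as large in $O'$ as in $O$, and some edge $uv$ is at least as likely to leave $v$ in $O'$ as in $O$. Couple this edge so that either its two directions agree, or it is $u\to v$ in $O$ and $v\to u$ in $O'$. Delete it, and in each problem shift the interval of its tail down by one.

In the first case, the remaining problems still differ by a unit shift at $v$, and induction applies. In the second case, they differ by a unit shift at $u$. Induction gives a trail that ends at $u$, and we extend it by the deleted edge. This proves the claim.

Now take the bipartite graph of jobs and machines, and replace machine $k$ by one unconstrained leaf for each job that it can process. Direct an edge from job to machine, with the weight of that pair, if the schedule uses it. Otherwise direct it the other way, with weight 1. All constraints are then intervals of outdegrees. After the leaf of $j$ is deleted, the conditions $j\in S$ and $j\notin S$ become $I_j=\{0\}$ and $I_j=\{1\}$. A trail that ends at $j$ can contain a leaf only as its first vertex, and reversing it then adds one job to machine $k$. □

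For $x\in LP(d)$, define

$$C_i(x)=\begin{cases}\sum_{j<l}x_{ij}x_{il}&\text{if } d=1,\\ -\ln P_x(L_i\le d)&\text{if } d\ge2.\end{cases}$$

**LEMMA 5.** *If all $p_{ij}\in\{1,\infty\}$ and $x\in LP(d)$, then $\ln Z(2d)\ge F(x)-\sum_iC_i(x)$.*

*Proof.* Forbid the pairs with $x_{ij}=0$; this can only decrease $Z(2d)$. Put $c=2d$. Let $Z_k(w)$ be the total weight of the schedules in which machines $1,\dots,k$ have load at most $c$. Writing $F_w$ to show the dependence on the weights, we prove by induction on $k$ that, for all positive real $w$,

$$\ln Z_k(w)\ge F_w(x)-\sum_{i\le k}C_i(x).$$

For $k=0$ this is Jensen's inequality.

Let $k\ge1$, and write $x_j=x_{kj}$. Obtain $w^\theta$ from $w$ by multiplying each $w_{kj}$ by $e^{\theta_j}$. The schedules counted by $Z_k$ span a transportation polytope, and $x$ satisfies all its inequalities strictly. So $x$ lies in its relative interior, and $\ln Z_k(w^\theta)-\sum_j\theta_jx_j$ attains its minimum at some $\theta$.

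Let $\mu$ be the distribution proportional to $w^\theta$ on the schedules counted by $Z_{k-1}$. Let $S$ be the set of jobs on machine $k$, and put $N=|S|$ and $\epsilon=\mu(N>c)$. Let $\nu$ be $\mu$ conditioned on $N\le c$. The gradient vanishes at $\theta$, so $\nu(j\in S)=x_j$. Comparing $\theta$ with 0 and applying the induction hypothesis to $w^\theta$, we get

$$\ln Z_k(w)\ge\ln Z_{k-1}(w^\theta)+\ln(1-\epsilon)-\sum_j\theta_jx_j\ge F_w(x)-\sum_{i<k}C_i(x)+\ln(1-\epsilon).$$

It remains to show that $-\ln(1-\epsilon)\le C_k(x)$.

Put $z_j=\mu(j\in S)$, $\nu_t=\nu(N=t)$, and $\lambda=\sum_jx_j\le d$. For every job with $z_j>0$, Lemma 4 implies

$$\mu(N\le t-1)\le\mu(N\le t\mid j\in S)\le\mu(N\le t). \tag{8}$$

(If $z_j=1$, this is trivial.) Taking $t=c$ gives

$$x_j\le z_j\le x_j/(1-\nu_c). \tag{9}$$

For $t\le c$, multiply the first inequality of (8) by $z_j$, sum over $j$, and divide by $1-\epsilon$. Since $\sum z_j\ge\lambda$, we obtain $\sum_{s\le t}s\nu_s\ge\lambda\,\nu(N\le t-1)$. As $\sum_s s\nu_s=\lambda$, this gives $\sum_{s>t}s\nu_s\le d\,\nu(N\ge t)$, that is,

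$$\sum_{s>t}(s-d)\nu_s\le d\nu_t .$$

For $t=c-1$ this says that $\nu_{c-1}\ge\nu_c$. For each of the $d$ values $t=d-1,\dots,c-2$, it then gives $d\nu_t\ge(2d-1)\nu_c$. Adding up, we find

$$\nu_c\le1/(2d+1). \tag{10}$$

Suppose first that $d=1$. By (9), $(1-\epsilon)\lambda+3\epsilon\le E_\mu N\le\lambda/(1-\nu_2)$. Since $\lambda\le1$, it follows that $\epsilon\le\nu_2/(2-2\nu_2)$. By (10),

$$-\ln(1-\epsilon)\le\frac{\epsilon}{1-\epsilon}\le\frac{\nu_2}{2-3\nu_2}\le\nu_2 .$$

Lemma 4 and (9) give $\mu(S=\{j\})\ge x_j\,\mu(S\subseteq\{j\})$. Both events imply $N\le 2$, so

$$\nu(S=\{j\})\ge x_j\,\nu(S\subseteq\{j\})\ge x_j\Bigl(1-\sum_{l\ne j}x_l\Bigr).$$

Summing over $j$ yields $\nu_1\ge\lambda-2C_k(x)$. Since $\lambda=\nu_1+2\nu_2$, we conclude that $\nu_2\le C_k(x)$, as required.

Now suppose that $d\ge2$. We must show that $\epsilon\le\eta$, where $\eta=P_x(L_k>d)$. By (9) and (10), $z_j\le\kappa x_j$ with $\kappa=1+1/(2d)$. Let $N'$ be a sum of independent 0-1 variables with means $z_j$.

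For convex $\psi$ we have $E_\mu\psi(N)\le E\psi(N')$. To see this, replace the indicators of the events $j\in S$ one at a time by independent variables. Each replacement lowers the expectation by the covariance of that indicator with $\psi(Y+1)-\psi(Y)$, where $Y$ is the sum of the other current terms. By Lemma 4, this covariance is not positive. In particular,

$$\epsilon\le E(N'-c)^+=\sum_{t>c}\Pr(N'\ge t).$$

If we retain each success in $N'$ with probability $x_j/z_j\ge1/\kappa$, we obtain the law of $L_k$ under $P_x$. Hence $\Pr(N'\ge d+1)\le\kappa^{d+1}\eta$. Moreover, the calculation in (3) gives $t\Pr(N'\ge t)\le\kappa d\,\Pr(N'\ge t-1)$. Therefore

$$\epsilon\le\eta\cdot\kappa^{2d+1}\cdot\prod_{s=d+2}^{2d+1}\frac ds\cdot\Bigl(1+\frac{\kappa d}{2d+2}+\frac{(\kappa d)^2}{(2d+2)(2d+3)}+\cdots\Bigr).$$

Here $\kappa^{2d+1}\le(5/4)^5<3.052$. For $d=2$, the product is $1/5$ and the series is less than $1.63$. For $d\ge3$, the last three factors of the product multiply to $d^2/(8d^2-2)\le9/70$, and the series is less than 2. In both cases $\epsilon\le\eta$. □

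*Proof of Theorem 5.* We may assume that $LP(d)$ is nonempty. For $d\ge2$, compute $x$ as in Section 3. By (7) and Lemma 5,

$$Z(d)-0.1\le e^{F(x)-B(x)}\le Z(2d).$$

The probabilities in $B(x)$ can be computed exactly by dynamic programming, and we round as before.

For $d=1$, let $\Phi$ be the maximum of $F(x)-\sum_iC_i(x)$ over $LP(1)$. This function is concave, because

$$C_i(x)=\tfrac12\Bigl(\sum_jx_{ij}\Bigr)^2-\tfrac12\sum_jx_{ij}^2$$

and $-t\ln t+t^2/2$ is concave on $[0,1]$. Lemma 5 gives $e^\Phi\le Z(2)$.

We show that $Z(1)\le e^\Phi$ by an entropy argument in the manner of Radhakrishnan [1997]. Assume that $Z(1)>0$, and draw a schedule $\sigma$ of makespan 1 with probability proportional to its weight. Its marginals form a point $x\in LP(1)$, and $\ln Z(1)=H(\sigma)+\sum x_{ij}\ln w_{ij}$.

Let $U_j$ be the set of machines used by jobs $1,\dots,j-1$. Given the places of these jobs, $\sigma(j)$ lies outside $U_j$. Compare its conditional law with the distribution proportional to $x_{ij}$ on the machines outside $U_j$. Since relative entropy is nonnegative,

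$$H(\sigma(j)\mid\sigma(1),\dots,\sigma(j-1))\le H(\sigma(j))+E\ln\Bigl(1-\sum_{i\in U_j}x_{ij}\Bigr)\le H(\sigma(j))-\sum_ix_{ij}\sum_{l<j}x_{il}.$$

Summing over $j$ gives $\ln Z(1)\le F(x)-\sum_iC_i(x)\le\Phi$.

We compute $e^\Phi$ to within $0.1$ by the ellipsoid method and round to the nearest integer. Lemma 3 completes the proof. □

For arbitrary processing times, our bounds of 2 and 6 do not meet. We leave open whether the second inequality of Theorem 2 holds with $2d$ in place of $6d$.
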